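\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Low-Frequency Suppression With Level-Based Signaling: The Limits of Bridging for LOCO and A-LOCO Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-length constrained codes place bridging symbols between codewords. The decoder ignores these symbols, so they can be used to shape the spectrum at no cost in rate. Centers, Tan, Hareedy, and Calderbank derived the spectra of lexicographically-ordered constrained (LOCO) codes and asymmetric LOCO (A-LOCO) codes under one bridging rule for each. We study how far any other rule can lower these spectra in a band $|f|\le W$. Codewords are independent and uniform, the constraint is fixed, and the length $n$ of a codeword plus its bridge is large. The rule may use randomness, unlimited memory, and a look-ahead of $L$ codewords. We first show that bridging has a vanishing effect on the average in-band spectrum when $W\gg n^{-2}$. For $\Omega=1/(n^2W)\ge1$, we prove that the attenuation in decibels is at most a constant times
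\[
\min\big\{\Omega,\ \max\{\Omega^{1/2},(L\Omega/n)^{1/3}\}\big\}.
\]
We then construct rules that attain this order whenever $\Omega$ exceeds a constant, except possibly when both $W<n^{-3}$ and $L>n^3$. Finally, for unlimited look-ahead, we find the exact leading constant as $n\to\infty$ and then $\Omega\to\infty$. It is determined by two parameters of the constraint and by the best constant in the $L^1$--$L^2$ inequality for band-limited functions.
\end{abstract}

\begin{IEEEkeywords}
Power spectra, constrained codes, LOCO codes, bridging, look-ahead, spectral notch, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Recording codes have long been asked both to avoid error-prone patterns and to carry little power at low frequencies \cite{isw}. The code of the compact disc does both with the same few bits. Its merging bits protect the run-length constraint between codewords, and the remaining freedom in choosing them steers the running digital sum \cite{immink}. That code uses transition-based signaling, where one extra transition inverts the entire waveform that follows.

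Lexicographically-ordered constrained (LOCO) codes \cite{loco} and asymmetric LOCO (A-LOCO) codes \cite{aloco} use level-based signaling. They too separate codewords by a few symbols, called a bridge, and more than one bridge is often admissible. Here, however, a bridge changes only its own levels. Centers, Tan, Hareedy, and Calderbank \cite{cthc} extended the method of \cite{ghs} to obtain the exact finite-length spectra of both families, with one standard bridging rule for each. These spectra have substantial continuous power around DC. How much of it could a better rule remove, if the codebook, the rate, and the decoder are left as they are?

Low-frequency suppression has been studied extensively when the code itself may be designed. Spectral nulls were characterized in \cite{ms}, and bounds for nulls of high order were given in \cite{rsv}. The relation between redundancy and notch width was examined in \cite{justesen} and, with run-length constraints, in \cite{bj}. Inverting whole codewords, as balanced LOCO codes do \cite{loco}, costs one more bit per codeword and gives a notch whose width is inversely proportional to the code length \cite{immink}. Look-ahead selection of merging bits is also described in \cite{immink}. In the LOCO literature, the choice of bridge has been used to protect the end bits of codewords \cite{loco} and to carry data \cite{guzel}. In control theory, limits on disturbance attenuation with preview are known in the form of Bode integrals \cite{mdd}. We know of no earlier bound on the notch depth that holds over all bridging rules, and of no result on how that depth scales with look-ahead.

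In this paper, we fix the constraint, take independent uniform codewords as in \cite{cthc}, and let the length $n$ of a codeword plus its bridge be large. Let $A^*$ be the greatest logarithmic attenuation of the band $|f|\le W$ over all rules that look $L$ codewords ahead. The critical width turns out to be $n^{-2}$, in contrast with the width $n^{-1}$ that codeword inversion reaches. Below the critical width, we prove $A^*=O(\Phi)$, with $\Phi$ as in Table~\ref{tab}. We construct rules showing $A^*=\Theta(\Phi)$ when $\Omega=1/(n^2W)$ exceeds a constant and either $W\ge n^{-3}$ or $L\le n^3$. In particular, looking up to $W^{-1/2}$ codewords ahead is no better, in order of magnitude, than looking one codeword ahead. For $L=\infty$, we also find the limit of $A^*/\Omega$ as $n\to\infty$ and then $\Omega\to\infty$.

\begin{table}
\centering
\caption{The Three Regimes of $\Phi$, Where $\Omega=1/(n^2W)\ge1$}\label{tab}
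\begin{tabular}{|c||c|c|c|}
\hline
Look-ahead & $L\le n\Omega^{1/2}$ & $n\Omega^{1/2}\le L\le n\Omega^2$ & $L\ge n\Omega^2$\\
\hline
$\Phi$ & $\Omega^{1/2}$ & $(L\Omega/n)^{1/3}$ & $\Omega$\\
\hline
\end{tabular}
\end{table}

Several ideas in the proofs come from elsewhere. That a one-sided signal cannot be too small on a frequency interval underlies Bode's integral and the bounds in \cite{be}. Our test function uses a square-root substitution familiar from window design \cite{maas}. Raising the order of a null as the band narrows is the idea behind exponentially accurate sigma-delta modulation \cite{gunturk}. Deriving a representation of small amplitude from an $L^1$--$L^2$ inequality is the principle of Kashin representations \cite{lv}.

Section~\ref{sec_model} defines bridging rules and treats wide bands. Section~\ref{sec_lower} bounds the power in narrow bands from below, and Section~\ref{sec_rule} gives the construction. Section~\ref{sec_exact} finds the constant for unlimited look-ahead, and Section~\ref{sec_conc} concludes. Two probabilistic lemmas are proved in the appendices.

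\section{Bridging Rules and Their In-Band Power}\label{sec_model}

Fix $x\ge1$. The A-LOCO code of length $m$ consists of the binary words that avoid $1\mathbf 0^i1$ for $1\le i\le x$. The LOCO code consists of those that also avoid $0\mathbf 1^i0$ for $1\le i\le x$. All results apply to both families. We identify $0$, $1$, and the no-writing symbol $z$ with the levels $-1$, $+1$, and $0$.

Put $n=m+x$. \emph{Frame} $j$ of the level sequence $\{Y_t\}$ occupies the positions $jn,\dots,jn+n-1$. It holds a bridge $B_j$ of length $x$, followed by a codeword $C_j$. A binary bridge is \emph{admissible} if $C_{j-1}B_jC_j$ contains no forbidden pattern. For LOCO codes, $\mathbf z^x$ is admissible too. The \emph{standard} bridge, used in \cite{cthc}, is $\mathbf z^x$ for LOCO codes. For A-LOCO codes it is $\mathbf 1^x$ between two $1$'s and $\mathbf 0^x$ otherwise.

\begin{definition}\label{def_rule}
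A bridging rule with look-ahead $L\in\{1,2,\dots,\infty\}$ is a stationary process $(B_j,C_j)_{j\in\mathbb Z}$ such that:
\begin{enumerate}
\item The $C_j$ are independent and uniform on the code.
\item Every $B_j$ is admissible.
\item If $L<\infty$, then $(C_j)_{j\ge L}$ is independent of $\big((B_j)_{j\le0},(C_j)_{j<L}\big)$.
\end{enumerate}
\end{definition}

The standard rules have look-ahead $1$. A rule with look-ahead $L$ also has every larger look-ahead.

\begin{definition}
Let $\mu$ be the measure on $[-\frac12,\frac12)$ whose Fourier coefficients are the phase-averaged auto-covariances $\frac1n\sum_{t=0}^{n-1}\Cov(Y_t,Y_{t+d})$. The in-band power and the attenuation are
\[
P(W)=\mu([-W,W]),\qquad A=\ln\frac{2W}{P(W)}.
\]
We write $A^*$ for the supremum of $A$ over all rules with look-ahead $L$.
\end{definition}

Thus $P(W)$ lies about $4.34A$ decibels below the in-band power of uncoded data. For the standard rules, the density of $\mu$ is the continuous power spectral density (PSD) of $\{Y_t\}$ found in \cite{cthc}. The spectral lines due to the periodic mean are not counted, and counting them would only increase the power. A rectangular pulse changes $P(W)$ by a factor $1-O(W^2)$. We use the parameters
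\begin{equation}
\Omega=\frac1{n^2W},\qquad \ell=\frac Ln,\qquad
\Phi=\min\big\{\Omega,\max\{\Omega^{1/2},(\ell\Omega)^{1/3}\}\big\}.
\end{equation}

The letters $c$ and $K$ denote positive constants that depend only on $x$ and may change from line to line. ``For large $m$'' means for $m\ge m_0(x)$. We write $\hat g(f)=\int g(t)e^{-2\pi ift}dt$, and call the support of $\hat g$ the spectrum of $g$. Let $\xi_j$ be the sum of the levels of $C_j$ minus its mean. The following lemma is proved in Appendix~\ref{ap_A}.

\begin{lemma}\label{lem_stat}
For every $\mathbf w\in\mathbb R^m$,
\begin{equation}\label{eq_subg}
\E\exp\langle\mathbf w,C_j-\E C_j\rangle\le\exp(K\|\mathbf w\|_2^2).
\end{equation}
As $m\to\infty$, $\xi_j/\sqrt n$ converges in distribution and in second moment to a centered Gaussian variable of variance $\sigma^2>0$.
\end{lemma}

Standard bridges are bounded and $1$-dependent, so on their own they have a PSD of size $O(1/n)$. By Lemma~\ref{lem_stat}, the PSD under the standard rule is therefore at most $K$ everywhere, and it is $\sigma^2+o(1)$ for $|f|\le n^{-2}$. On wide bands, no rule does appreciably better.

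\begin{proposition}
Let $P_{\rm std}$ be the in-band power under the standard rule. For every rule and every $0<W\le\frac12$,
\[
\left|\sqrt{\frac{P(W)}{2W}}-\sqrt{\frac{P_{\rm std}(W)}{2W}}\right|\le K\big(\Omega+n^{-1/2}\big)^{1/2}.
\]
\end{proposition}
\begin{IEEEproof}
Apply both rules to the same codewords. The difference of the streams vanishes outside the bridges and is bounded by $2$, so its total power is at most $4x/n$. Its moving average over $\lfloor1/(2W)\rfloor$ positions is bounded by $2x(1/n+4W)$, and this filter has gain at least $2/\pi$ in the band. Its in-band power is thus at most
\[
K\min\{n^{-1},n^{-2}+W^2\}\le KW(\Omega+n^{-1/2}).
\]
The claim follows because the square root of in-band power is a seminorm.
\end{IEEEproof}

For narrow bands, we measure power with band-limited test functions. The next lemma shows that such functions do not see the cyclostationarity.

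\begin{lemma}\label{lem_test}
Let $g$ be real and continuous, with $g(t)=O(t^{-2})$ and spectrum in $[-W',W']$, where $2W'<1/n$. Then
\[
\Var\sum_t g(t)Y_t=\int|\hat g|^2d\mu\le\|g\|_1^2\,P(W').
\]
\end{lemma}
\begin{IEEEproof}
The function $s\mapsto\Var\sum_tg(t-s)Y_t$ is continuous with period $n$. Its $k$th Fourier coefficient is
\[
\frac1n\sum_{t=0}^{n-1}\sum_{t'}\Cov(Y_t,Y_{t'})\int g(t-s)g(t'-s)e^{-2\pi iks/n}ds.
\]
The product of the two translates of $g$ has spectrum in $[-2W',2W']$, so only $k=0$ survives. For $k=0$, the integrals are the Fourier coefficients of $|\hat g|^2$, and the sum is $\int|\hat g|^2d\mu$. Finally, $|\hat g|\le\|g\|_1$.
\end{IEEEproof}

\section{A Lower Bound on the In-Band Power of Any Bridging Rule}\label{sec_lower}

The obstacle to a deep notch is a long stretch of slightly biased codewords. Over about $n\alpha$ frames, the bridges can offset a level sum of order $n\alpha$. The codewords exceed this with probability $e^{-O(\alpha)}$. We first state this in weighted form. Write $\bar g_j$ for the maximum of $|g|$ on frame $j$.

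\begin{lemma}\label{lem_burst}
Let $\mathcal F$ be a $\sigma$-field, and let $\mathcal J$ be a set of frames outside which all symbols are $\mathcal F$-measurable. Suppose that each codeword in $\mathcal J$ is either $\mathcal F$-measurable or \emph{fresh}, where the fresh codewords are jointly independent of $\mathcal F$. Let $\alpha\ge1$, and let $g$ be real and summable, with the following properties:
\begin{enumerate}
\item $\bar g_j\le2$ for $j\in\mathcal J$, and $\sum_{j\in\mathcal J}\bar g_j\le K_0n\alpha$.
\item All codewords after some frame boundary $t_0$ are fresh, $g(t_0)\ge1$, and $|g(t)-g(t_0)|\le K_0(t-t_0)/(n^2\alpha)$ for $t\ge t_0$.
\end{enumerate}
Then $\Var\sum_tg(t)Y_t\ge(n\alpha)^2e^{-K\alpha}$ for large $m$, with constants depending on $x$ and $K_0$.
\end{lemma}
\begin{IEEEproof}
Write the centered sum as $F+U+\sum_jX_j$. Here $F$ is $\mathcal F$-measurable, $U$ is the contribution of the bridges in $\mathcal J$, and $X_j$ is the centered contribution of the fresh codeword $C_j$. Property~1 gives $|U|\le Kn\alpha$. Together with (\ref{eq_subg}), it also gives $\sum_j\E X_j^2\le Kn^2\alpha$.

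Consider the first $J=\lfloor\eta n\alpha\rfloor$ frames after $t_0$. On these frames, Property~2 and (\ref{eq_subg}) give $\E(X_j-g(t_0)\xi_j)^2\le K\eta^2n$. Fix $\eta$ so small that this forces $\E X_j^2\ge cn$. A sum $X$ of $b$ of these variables has variance at least $cnb$ and fourth moment at most $K(nb)^2$. H\"older's inequality gives $\E X_+=\E X_-\ge c\sqrt{nb}$. By the Paley--Zygmund inequality, $\Prob[\pm X\ge c\sqrt{nb}]\ge c$ for each sign.

Let $M$ be a large constant. Among the $J$ frames, form $r=\lceil M\alpha\rceil$ disjoint groups of size $b=\lfloor J/r\rfloor$, which is positive for large $m$. Given $\mathcal F$, with probability at least $c^r$ all group sums have the sign of $F$ (positive if $F=0$) and size at least $c\sqrt{nb}$. Their total then has size at least $cr\sqrt{nb}\ge c\sqrt M\,n\alpha$. Independently, with probability at least $\frac12$, the remaining $X_j$ have a sum of size at most $Kn\alpha$. These constants do not depend on $M$. For $M$ large enough, the whole centered sum therefore has size at least $n\alpha$ with probability at least $c^r/2$.
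\end{IEEEproof}

An ordinary test function of bandwidth $W$ spreads over $n\Omega$ frames, which corresponds to $\alpha=\Omega$. With finite look-ahead, Lemma~\ref{lem_burst} allows $g$ to be very large in the past. We use this to make $g$ much narrower in the future.

\begin{theorem}\label{thm_lower}
For large $m$, every $\Omega\ge1$, and every $L$, we have $A^*\le K\Phi$. That is, every rule with look-ahead $L$ has $P(W)\ge2We^{-K\Phi}$.
\end{theorem}
\begin{IEEEproof}
Let $\psi(y)=\big(\frac{\sin(y/4)}{y/4}\big)^4$. This function is even and entire, with $|\psi(y)|\le e^{|\operatorname{Im}y|}$. On the real line, $0\le\psi(y)\le K(1+|y|)^{-4}$ and $|\psi'|\le1$.

First apply Lemma~\ref{lem_burst} with trivial $\mathcal F$, $\mathcal J=\mathbb Z$, $t_0=0$, $\alpha=\Omega$, and $g(t)=\psi(Wt)$. The spectrum of $g$ is in $[-W,W]$ and $\|g\|_1\le Kn^2\Omega$. Lemma~\ref{lem_test} gives $P(W)\ge cn^{-2}e^{-K\Omega}$. Hence $A^*\le K\Omega$ for every $L$.

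Now let $L<\infty$. Replacing $L$ by $\max\{L,\lceil n\sqrt\Omega\rceil\}$ cannot decrease $A^*$, and it at most doubles $\Phi$. So we may assume that $\alpha=(\ell\Omega)^{1/3}$ is at least $\sqrt\Omega$. By the first part, we may also assume $\alpha\le\Omega$. It remains to prove $A^*\le K\alpha$.

Use the rescaled time $s=t/n^2$, in which frame $L$ starts at $s=\ell$. Define
\begin{equation}
y(s)=\sqrt{(s/\Omega)^2+2\alpha s/\Omega},\qquad y_0=y(\ell),\qquad
g(t)=\psi(y(s)-y_0)+\psi(y(s)+y_0).
\end{equation}
The last expression is even in $y(s)$, so $g$ is entire. It satisfies $|g(t)|\le2e^{W|t|+\alpha}$ for complex $t$, and it is real and $O(t^{-4})$ for real $t$. By the Paley--Wiener theorem, its spectrum is in $[-W,W]$.

Since $\ell=\alpha^3/\Omega$, we have
\[
2\le2\alpha^4/\Omega^2\le y_0^2\le3\alpha^4/\Omega^2\le3\alpha^2.
\]
For $s\ge0$, the inverse of $y(s)$ has the increasing derivative $s'(y)=\Omega y/\sqrt{\alpha^2+y^2}$. Thus $s'(y)\le\Omega y/\alpha$ always, and $s'(y)\ge\alpha/\sqrt2$ for $y\ge y_0$. The second bound gives Property~2 of Lemma~\ref{lem_burst} at $t_0=Ln$. The first gives
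\begin{equation}\label{eq_int}
\int_0^\infty\frac{ds}{(1+|y(s)-y_0|)^4}\le\frac\Omega\alpha\int_0^\infty\frac{y\,dy}{(1+|y-y_0|)^4}\le\frac{K\Omega y_0}\alpha\le K\alpha.
\end{equation}
For $s\ge0$, the first integrand is unimodal and bounds $|g|$ up to a constant. A frame has length $1/n$ in $s$, so Property~1 holds with $\mathcal J=\{j\ge1\}$. Lemma~\ref{lem_burst} now applies with $\mathcal F$ generated by $(B_j)_{j\le0}$ and $(C_j)_{j<L}$.

For $-2\alpha\Omega\le s\le0$, the number $y(s)$ is imaginary with modulus at most $\alpha$, so $|g|\le2e^\alpha$. Moreover, $g$ is symmetric about $s=-\alpha\Omega$. With (\ref{eq_int}), this yields $\|g\|_1\le Kn^2\alpha\Omega e^\alpha$. Lemma~\ref{lem_test} then gives
\[
P(W)\ge\frac{(n\alpha)^2e^{-K\alpha}}{(Kn^2\alpha\Omega e^\alpha)^2}\ge\frac{cW}{\Omega}e^{-K\alpha}.
\]
Since $\Omega\le\alpha^2$, we conclude that $A\le K\alpha$.
\end{IEEEproof}

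Admissibility was not used. Theorem~\ref{thm_lower} holds even if bridging symbols may take any level in $[-1,1]$.

\section{Construction of Bridging Rules With Deep Notches}\label{sec_rule}

The construction has three parts. We turn the choice of bridges into a bounded control input, design linear filters that cancel the band with a control of small variance, and then clip the control.

\subsection{From Bridges to a Control Input}\label{sub_control}

Split each codeword into a \emph{head} and a \emph{tail} of $2x+1$ bits each, and the \emph{core} between them. For large $m$, no forbidden pattern meets both the head and the tail, so these are independent given the core. \emph{Joint} $j$ consists of the tail of $C_{j-1}$, the bridge $B_j$, and the head of $C_j$. In this section, we shift the time origin so that frame $j$ is joint $j$ followed by the core of $C_j$. Let $\mathbf y_j\in\mathbb R^n$ be its vector of levels. Let $\mathbf v\in\mathbb R^n$ equal $1/x$ at the bridge positions and $0$ elsewhere.

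Call joint $j$ \emph{free} if $C_{j-1}$ ends with $\mathbf 0^{x+1}$ and $C_j$ starts with $\mathbf 0^{x+1}$. Any core can be preceded by $\mathbf 0^{x+1}$ and $x$ copies of its first bit, and similarly at its other end. Hence the probability $p_j$ that joint $j$ is free, given the cores, is at least $p=4^{-(2x+1)}$. A free joint admits a second bridge, namely $\mathbf 1^x$ for A-LOCO codes and $\mathbf 0^x$ for LOCO codes.

Let $\tau_j\in[-1,1]$ be determined by the \emph{history} $\mathcal G_{j-1}$, which consists of all cores and of everything generated at earlier joints. If joint $j$ is free, use the second bridge with probability $(p/p_j)(1+\tau_j)/2$. In all other cases, use the standard bridge. Given $\mathcal G_{j-1}$, the second bridge then has probability $p(1+\tau_j)/2$. Consequently,
\begin{equation}\label{eq_frame}
\mathbf y_j=\mathbf y_*+\mathbf d_j+\mathbf e_j+\nu\tau_j\mathbf v,
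\end{equation}
with the following terms:
\begin{itemize}
\item $\mathbf y_*$ is a constant vector. The constant $\nu$ is $px$ for A-LOCO codes and $-px/2$ for LOCO codes.
\item $\mathbf d_j$ is the centered conditional mean, given the cores, of the frame under standard bridging. It depends only on cores $j-1$ and $j$. It equals the centered core outside the $5x+2$ joint positions and is bounded on them, so it satisfies (\ref{eq_subg}).
\item $\mathbf e_j=\mathbf y_j-\E[\mathbf y_j|\mathcal G_{j-1}]$ is a martingale difference. It is supported on the joint, and its entries are bounded by $2$.
\end{itemize}
The term $\mathbf d_j$ can be seen in advance. The smaller term $\mathbf e_j$ will be cancelled after it occurs.

\subsection{Cancellation Filters With Limited Look-Ahead}

Measure time in frames. For a function $q$, let $q[j]=\sum_{t=0}^{n-1}v_t\,q(j+t/n)$ be its average over bridge $j$.

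\begin{lemma}\label{lem_filter}
Let $k\ge1$ and $\Lambda\ge0$ be integers, and let $\gamma>0$ satisfy $k\gamma\le\frac1{32}$ and $\Lambda\le k/\gamma$. Put $H=\min\{k\gamma,\sqrt{k\gamma/\Lambda}\}$, with $H=k\gamma$ if $\Lambda=0$. For each $\theta\in[0,1)$, there is an absolutely summable real sequence $(h_j)_{j>-\Lambda}$ such that $\sum_jh_j^2\le KH$ and
\begin{equation}\label{eq_cancel}
\Big|E_\omega(\theta)-\sum_jh_jE_\omega[j]\Big|\le K2^{-k}\quad\text{for }|\omega|\le\gamma/32,\quad\text{where }E_\omega(t)=e^{i\omega t}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Norms in this proof are those of $L^2[-\Lambda,\infty)$. Let $G$ be $e^{-\gamma t}$ times a real polynomial of degree less than $2k$. We claim that
\begin{equation}\label{eq_lag}
\|G'\|\le4k\gamma\|G\|,\qquad\int_{-\Lambda}^\infty(t+\Lambda)G'(t)^2dt\le4k\gamma\|G\|^2.
\end{equation}
Expand $G$ in the orthonormal Laguerre functions $l_i(y)$, $i<2k$, of the variable $y=2\gamma(t+\Lambda)$. The identity $l_i'=-\frac12l_i-\sum_{j<i}l_j$ shows that $d/dy$ has Frobenius norm at most $2k$, which gives the first bound. The second follows by integration by parts from $-(yl_i')'+\frac y4l_i=(i+\frac12)l_i$.

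Since $G(t)^2\le2\int_t^\infty|GG'|$, (\ref{eq_lag}) implies
\begin{equation}\label{eq_sup}
G(t)^2\le8k\gamma\|G\|^2\quad(t\ge-\Lambda),\qquad G(\theta)^2\le8H\|G\|^2.
\end{equation}

Let $w(t)=(1+\gamma t/k)^ke^{-\gamma t}$. For $t\ge-\Lambda$,
\begin{equation}\label{eq_w}
0\le w(t)\le\min\{1,\,2^ke^{-\gamma|t|/2}\}.
\end{equation}
The second bound uses $1+u\le2e^{u/2}$ when $t\ge0$, and $\gamma|t|\le k$ when $t<0$. Let $w_j$ be the maximum of $w$ on $[j,j+1]$.

Take $G=qw$, where $q$ is a real polynomial of degree less than $k$. There is a point $t_j\in[j,j+1]$ with $q(t_j)=q[j]$, and therefore
\[
\int_j^{j+1}G^2\le2w_j^2q[j]^2+2\int_j^{j+1}(G')^2.
\]
Sum this over $j>-\Lambda$. The omitted interval $[-\Lambda,1-\Lambda]$ contributes at most $\frac14\|G\|^2$ by (\ref{eq_sup}), and $2\|G'\|^2\le\frac1{32}\|G\|^2$. Hence $\|G\|^2\le4\sum_jw_j^2q[j]^2$. As $w(\theta)\ge e^{-\gamma}$, (\ref{eq_sup}) gives $q(\theta)^2\le KH\sum_jw_j^2q[j]^2$. By the Riesz representation theorem, there are numbers $h_j$ with
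\begin{equation}\label{eq_rep}
q(\theta)=\sum_jh_jq[j]\quad\text{whenever }\deg q<k,\qquad\sum_j(h_j/w_j)^2\le KH.
\end{equation}
In particular, $\sum_jh_j^2\le KH$. The Cauchy--Schwarz inequality and (\ref{eq_w}) also give
\[
\sum_j|h_j|e^{\gamma|j|/4}\le K\sqrt H\,2^k\gamma^{-1/2}\le K\sqrt k\,2^k.
\]
Finally, apply (\ref{eq_rep}) to the Taylor polynomial of $E_\omega$ of degree $k-1$. The remainder at $t$ is at most $|\omega t|^k/k!\le8^{-k}e^{\gamma|t|/4}$. So the left side of (\ref{eq_cancel}) is at most $K\sqrt k\,4^{-k}$.
\end{IEEEproof}

\subsection{The Rule and Its In-Band Power}

\begin{theorem}\label{thm_rule}
For large $m$, every $\Omega\ge1$, and every $L$, there is a randomized bridging rule with look-ahead $L$ and attenuation
\[
A\ge c\min\{\Phi,\sqrt{n\Omega}\}-K.
\]
\end{theorem}
\begin{IEEEproof}
Set
\[
k=\big\lfloor\min\{\Phi,\sqrt{n\Omega}\}\big\rfloor,\qquad\gamma=64\pi nW=\frac{64\pi}{n\Omega},\qquad\Lambda=\min\{L,\lfloor k/\gamma\rfloor\}.
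\]
Since $1\le k\le\Omega$, Lemma~\ref{lem_filter} applies for large $m$. Using it for $\theta=t/n$, $0\le t<n$, gives the $n$ coordinates of vectors $\mathbf h_i$, $i>-\Lambda$. Using it with $0$ in place of $\Lambda$ gives vectors $\mathbf h'_i$, $i>0$. With $\clip$ denoting projection onto $[-1,1]$, the rule is
\begin{equation}\label{eq_rule}
u_j=-\frac1\nu\Big(\sum_{i>-\Lambda}\langle\mathbf h_i,\mathbf d_{j-i}\rangle+\sum_{i>0}\langle\mathbf h'_i,\mathbf e_{j-i}\rangle\Big),\qquad\tau_j=\clip(u_j).
\end{equation}
It uses no codeword beyond $C_{j+L-1}$ to choose $B_j$.

\emph{Stationarity.} Start the rule at joint $1$, with standard bridges and $\mathbf e_j=0$ for $j\le0$. Average the laws of the first $N$ shifts of the process of cores, joints, and vectors $\mathbf e_j$. These variables take values in compact sets, so a subsequence converges weakly to a stationary law. Each averaged law satisfies the three conditions of Definition~\ref{def_rule}, and so does the limit. The filters are absolutely summable, so the conditional law of the next joint and its vector $\mathbf e_j$ depends continuously on the history. Hence (\ref{eq_frame}), (\ref{eq_rule}), and the martingale property also hold in the limit.

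\emph{Clipping is rare.} Split the first sum in (\ref{eq_rule}) into even and odd $i$, so that each part has independent terms, and use (\ref{eq_subg}). Apply the Azuma--Hoeffding bound to the second sum, which involves only $5x+2$ coordinates. This gives
\[
\E e^{\lambda u_j}\le\exp\big(K\lambda^2(nH+k\gamma)\big)\qquad(\lambda\in\mathbb R).
\]
We have $k\gamma\le K/k$ because $k^2\le n\Omega$. If $\Lambda=\lfloor k/\gamma\rfloor$, then $nH\le Kn\gamma\le K/\Omega\le K/k$. If $\Lambda=L$, then
\[
nH\le K\min\big\{k/\Omega,\sqrt{k/(\ell\Omega)}\big\}\le K/k,
\]
because $k^2\le\Omega$ or $k^3\le\ell\Omega$. Thus $\Prob[|u_j|>s]\le2e^{-cks^2}$, and $\E(\tau_j-u_j)^2\le Ke^{-ck}$.

\emph{In-band power.} By (\ref{eq_frame}) and (\ref{eq_rule}), $\mathbf y_j-\mathbf y_*$ is the sum of three streams,
\[
\mathbf d_j-\mathbf v\sum_i\langle\mathbf h_i,\mathbf d_{j-i}\rangle,\qquad
\mathbf e_j-\mathbf v\sum_i\langle\mathbf h'_i,\mathbf e_{j-i}\rangle,\qquad
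\nu(\tau_j-u_j)\mathbf v.
\]
Let $|f|\le W$, so that $\omega=2\pi nf$ satisfies $|\omega|\le\gamma/32$. Let $\mathbf r(f)$ be the vector of the $n$ differences bounded in (\ref{eq_cancel}). The PSD of the first stream at $f$ is $1/n$ times a value of the spectral density of the scalar sequence $\langle\mathbf r(f),\mathbf d_j\rangle$. This sequence is $1$-dependent with variance at most $Kn4^{-k}$, so the PSD is at most $K4^{-k}$. The same bound holds for the second stream, as the $\mathbf e_j$ are uncorrelated. The third stream is a pulse train with one pulse per frame. Since $2W<1/n$, its in-band power is at most $\nu^2n^{-2}\E(\tau_j-u_j)^2$. Altogether,
\[
P(W)\le KW\big(4^{-k}+\Omega e^{-ck}\big).
\]
Since $\Omega\le(k+1)^2$, it follows that $A\ge ck-K$.
\end{IEEEproof}

\begin{corollary}
Suppose that $m$ and $\Omega$ exceed constants depending on $x$, and that $W\ge n^{-3}$ or $L\le n^3$. Then $c\Phi\le A^*\le K\Phi$.
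\end{corollary}
\begin{IEEEproof}
If $W\ge n^{-3}$, then $\Omega\le n$ and $\Phi\le\Omega\le\sqrt{n\Omega}$. Otherwise $\Omega>n$ and $\ell\le n^2$, so $(\ell\Omega)^{1/3}\le\sqrt{n\Omega}$, and again $\Phi\le\sqrt{n\Omega}$. Now combine Theorems~\ref{thm_lower} and~\ref{thm_rule}, and use $\Phi\ge\sqrt\Omega$ to absorb the additive constant.
\end{IEEEproof}

\section{The Exact Constant for Unlimited Look-Ahead}\label{sec_exact}

We return to the frames of Section~\ref{sec_model}. Let $\beta_j^+$ and $\beta_j^-$ be the largest and smallest level sums of an admissible bridge between $C_{j-1}$ and $C_j$. Put
\[
a_j=\tfrac12(\beta_j^+-\beta_j^-),\qquad a=\lim_{m\to\infty}\E a_j.
\]
The limit exists by the Perron--Frobenius theorem, as $a_j$ depends only on $x+1$ bits on each side. It is positive because joints are free with probability at least $p$. Define
\begin{equation}
\kappa=\inf\big\{\|g\|_1^2/\|g\|_2^2:\ g\ne0\text{ real and integrable, with spectrum in }[-1,1]\big\}.
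\end{equation}
Thus $\kappa^{-1/2}$ is the best constant in Nikolskii's $L^1$--$L^2$ inequality for real functions. We do not know it in closed form. The bound $|\hat g|\le\|g\|_1$ gives $\kappa\ge\frac12$, and the choice $\hat g(f)=(1-|f|)_+$ gives $\kappa\le\frac32$.

The next lemma, proved in Appendix~\ref{ap_B}, reproduces white noise exactly on a band by a signal whose amplitude has a tail governed by $\kappa$.

\begin{lemma}\label{lem_gauss}
Let $dZ$ be standard Gaussian white noise on $\mathbb R$, let $\eta>0$, and put $\zeta^2=(1+2\eta)/\kappa$. There is a process $u(s)$, which is a measurable function of $dZ$ commuting with time shifts, such that:
\begin{enumerate}
\item $\int gu\,ds=\int g\,dZ$ almost surely, for every real Schwartz function $g$ with spectrum in $[-1-\eta,1+\eta]$.
\item $\Prob[|u(s)|>\zeta(K_\eta+t)]\le e^{-t^2/2}$ for all $t>0$, where $K_\eta$ depends only on $\eta$.
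\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm_exact}
Let $L=\infty$ and $W=1/(n^2\Omega)$. Then
\[
\lim_{\Omega\to\infty}\liminf_{m\to\infty}\frac{A^*}\Omega=\lim_{\Omega\to\infty}\limsup_{m\to\infty}\frac{A^*}\Omega=\frac{\kappa a^2}{2\sigma^2}.
\]
\end{theorem}
\begin{IEEEproof}
Fix $\Omega$ and a real Schwartz function $g$ with compact spectrum, and let $m\to\infty$. Put $\Delta=nW$, which tends to $0$, and $g_j=g(j\Delta)$. By Lemma~\ref{lem_test}, the variable $T=\sqrt W\sum_tg(Wt)Y_t$ satisfies
\begin{equation}\label{eq_varT}
\Var T=\frac1W\int|\hat g(f/W)|^2d\mu(f).
\end{equation}
Write the level sum of $B_j$ as $\frac12(\beta_j^++\beta_j^-)+\epsilon_ja_j$, with $|\epsilon_j|\le1$. Since $\sqrt W=\sqrt{\Delta/n}=\sqrt\Omega\,\Delta$,
\begin{equation}\label{eq_T}
T=T_0+\sqrt\Delta\sum_jg_j\frac{\xi_j}{\sqrt n}+\sqrt\Omega\,\Delta\sum_jg_j\epsilon_ja_j+o(1).
\end{equation}
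Here $T_0$ is deterministic, and the error tends to $0$ in mean square uniformly over rules. Indeed, replacing $g(Wt)$ by $g_j$ on frame $j$ has a vanishing effect on the centered codewords by (\ref{eq_subg}), and on the bridges because they are bounded. The midpoints $\frac12(\beta_j^++\beta_j^-)$ are bounded and $1$-dependent, so they contribute variance $O(\Delta)$.

\emph{Upper bound.} Let $g\neq0$ have spectrum in $[-1,1]$. By Lyapunov's theorem, the first random term in (\ref{eq_T}) converges in distribution to a centered Gaussian variable $X$ of variance $\sigma^2\|g\|_2^2$. The second has size at most $\sqrt\Omega\,\Delta\sum_j|g_j|a_j$, which tends to $a\sqrt\Omega\|g\|_1$ in probability. So each of the events $T\ge T_0+1$ and $T\le T_0-1$ has probability at least $\Prob[X\ge a\sqrt\Omega\|g\|_1+2]-o(1)$. By (\ref{eq_varT}), uniformly over rules,
\[
\|g\|_1^2\,\frac{P(W)}W\ge\Var T\ge\Prob\big[X\ge a\sqrt\Omega\|g\|_1+2\big]-o(1).
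\]
The Gaussian tail estimate gives
\[
\limsup_{\Omega\to\infty}\limsup_{m\to\infty}\frac{A^*}\Omega\le\frac{a^2}{2\sigma^2}\frac{\|g\|_1^2}{\|g\|_2^2}.
\]
The infimum of the last ratio over Schwartz functions is $\kappa$. To see this, dilate a given $g$ slightly and multiply it by a slowly varying band-limited Schwartz function.

\emph{Lower bound.} Fix $\eta>0$. Let $\hat g=1$ on $[-1,1]$, with support in $[-1-\eta,1+\eta]$, so that $P(W)/W\le\Var T$. By Lemma~\ref{lem_stat}, $\xi_j/\sqrt n$ can be coupled to its Gaussian limit with vanishing mean-square error. Do this independently for each $j$, and fill in independent Brownian bridges. We obtain a white noise $dZ$ for which
\[
\E\Big(\frac{\xi_j}{\sqrt n}-\frac\sigma{\sqrt\Delta}\int_{j\Delta}^{(j+1)\Delta}dZ\Big)^2\to0.
\]
The first random term in (\ref{eq_T}) is then $\sigma\int g\,dZ+o(1)$.

Take $u$ from Lemma~\ref{lem_gauss} and put $\rho=a\sqrt\Omega/\sigma$. For fixed $\delta>0$, let $\tau(s)$ be the average of $-\clip(u/\rho)$ over $[s,s+\delta]$. Using independent coins, choose a bridge of sum $\beta_j^+$ with probability $(1+\tau(j\Delta))/2$, and one of sum $\beta_j^-$ otherwise. This is a bridging rule with $L=\infty$.

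Replacing $\epsilon_j$ in (\ref{eq_T}) by its conditional mean $\tau(j\Delta)$ causes a mean-square error $O(\Delta)$. For each fixed function $\tau$ with $|\tau|\le1$ and Lipschitz constant at most $2/\delta$, the law of large numbers gives
\[
\Delta\sum_jg_j\tau(j\Delta)a_j\to a\int g\tau
\]
in mean square. These functions form a compact class under locally uniform convergence, so the supremum of the error over the class also tends to $0$. The convergence therefore holds for our random $\tau$. By Property~1 of Lemma~\ref{lem_gauss},
\[
T=T_0+\sigma\int g\,(u+\rho\tau)\,ds+o(1).
\]
Let $m\to\infty$ and then $\delta\to0$. Continuity of translation in $L^1$ and Minkowski's inequality give
\[
\limsup_{m\to\infty}\ \inf_{\text{rules}}\frac{P(W)}W\le\sigma^2\|g\|_1^2\,\E\big(|u(0)|-\rho\big)_+^2.
\]
By Property~2, the right side is at most $\exp\big(-(1-o(1))\rho^2/(2\zeta^2)\big)$ as $\Omega\to\infty$. Since $\rho^2/(2\zeta^2)=\kappa a^2\Omega/(2\sigma^2(1+2\eta))$, letting $\eta\to0$ finishes the proof.
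\end{IEEEproof}

\begin{example}
Take the LOCO code with $x=1$, and let $\varphi=(1+\sqrt5)/2$. As $m\to\infty$, a given end of a codeword is $1$ with probability $\frac12$ and is $00$ with probability $\frac1{2\varphi}$. The bridge $1$ is admissible exactly when each adjacent end is $1$ or $00$ and they are not both $00$. Since $z$ is always admissible, symmetry gives $a=\frac14+\frac1{2\varphi}=\frac{\sqrt5}4$.

The limiting run lengths are independent and equal $i\ge2$ with probability $\varphi^{-i}$. Their variance divided by their mean is $\sigma^2=\varphi^2/\sqrt5$. In the limit of Theorem~\ref{thm_exact}, the best attenuation is therefore
\[
A^*\sim\frac{5\sqrt5}{32\varphi^2}\cdot\frac{\kappa}{n^2W},
\]
or about $0.58\,\kappa/(n^2W)$ decibels.
\end{example}

\section{Conclusion}\label{sec_conc}

We bounded how far the choice of bridges can improve the low-frequency spectra of long LOCO and A-LOCO codes. On bands much wider than $n^{-2}$, the standard rules analyzed in \cite{cthc} are asymptotically as good as any. On narrower bands, the attenuation is at most of order $\Omega^{1/2}$, $(L\Omega/n)^{1/3}$, or $\Omega$, according to the look-ahead. Randomized rules attain these orders once $\Omega$ exceeds a constant, except possibly when both $W<n^{-3}$ and $L>n^3$. In that range our bounds need not match, because the construction cancels the noise of its own choices without look-ahead. We identified the leading constant only for unlimited look-ahead and in an iterated limit. The other constants, including $m_0(x)$, were not optimized, and we make no numerical claim for short codes.

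\appendices

\section{Statistics of a Uniform Codeword}\label{ap_A}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_stat}]
Consider the graph whose vertices and edges are the allowed words of lengths $x+1$ and $x+2$. Every vertex leads to $\mathbf 0^{x+1}$, by repeating its last bit $x$ times and then appending zeros. By reversal, every vertex can also be reached from $\mathbf 0^{x+1}$, which has a loop. The adjacency matrix $\mathbf M$ is thus primitive. By the Perron--Frobenius theorem,
\[
\mathbf M^t(s,s')=\lambda^tr_sl_{s'}(1+O(\vartheta^t))
\]
for positive vectors $r,l$ and some $0<\vartheta<1$.

A uniform codeword is a uniform path $s_1,\dots,s_{m-x}$. Given $s_1,\dots,s_i$, the probability that $s_{i+t}=s'$ is proportional to $\mathbf M^t(s_i,s')$ times the number of continuations from $s'$. Changing $s_i$ changes this law by $O(\vartheta^t)$ in total variation. Hence the $i$th increment of the Doob martingale of $\langle\mathbf w,C_j\rangle$ is at most $K\sum_{t\ge0}\vartheta^t|w_{i+t}|$ in size. By Young's inequality, the squares of these bounds sum to at most $K\|\mathbf w\|_2^2$. The Azuma--Hoeffding bound gives (\ref{eq_subg}).

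For the limit law, weight each edge by $e^{\theta y}$, where $y$ is the level of its last bit, and let $\lambda(\theta)$ be the leading eigenvalue. For complex $\theta$ near $0$, the moment generating function of the level sum is $(\lambda(\theta)/\lambda)^m$ times a nonvanishing analytic factor, up to an exponentially small relative error. The quasi-powers theorem \cite[Sec.~IX.5]{fs} then gives asymptotic normality, with variance $\sigma^2m+O(1)$, provided that $\sigma^2=(\ln\lambda)''(0)$ is nonzero. This derivative vanishes only if all cycles of the graph have the same mean level \cite[Ch.~4]{pp}. The loops at $\mathbf 0^{x+1}$ and $\mathbf 1^{x+1}$ have mean levels $-1$ and $+1$, so $\sigma^2>0$.
\end{IEEEproof}

\section{Reproducing White Noise on a Band With Small Amplitude}\label{ap_B}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_gauss}]
Let $\mathcal H$ be the space of real $L^2$ functions with spectrum in $[-1-2\eta,1+2\eta]$. By rescaling the definition of $\kappa$, we have $\|\phi\|_2\le\zeta\|\phi\|_1$ on $\mathcal H\cap L^1$. For each $d\in\mathcal H$, the Hahn--Banach theorem therefore gives a function $R_d$ with
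\begin{equation}\label{eq_HB}
\|R_d\|_\infty\le\zeta\|d\|_2,\qquad\int R_d\,\phi=\langle d,\phi\rangle\quad\text{for all }\phi\in\mathcal H\cap L^1.
\end{equation}
For $d\ne0$, the valid pairs $(d,R_d/\|d\|_2)$ form a closed set with nonempty weak-$*$ compact sections, so $R_d$ can be selected measurably. We take a version that is jointly measurable in $d$ and its argument and obeys the bound everywhere.

Fix a real Schwartz function $\chi$ with $\|\chi\|_2=1$ and spectrum in $[-\eta,\eta]$. For $y\in\mathbb R$, let $d_y$ be the Gaussian element of $\mathcal H$ defined by
\[
\langle d_y,\phi\rangle=\int\chi(s-y)\phi(s-y)\,dZ(s).
\]
It exists because the reproducing kernel of $\mathcal H$ equals $2+4\eta$ on the diagonal, so that $\E\|d_y\|_2^2=2+4\eta$. Define
\[
u(s)=\int\chi(s-y)R_{d_y}(s-y)\,dy.
\]
This construction commutes with time shifts.

Let $g$ be as in Property~1. Then $\chi\,g(\cdot+y)\in\mathcal H\cap L^1$. By (\ref{eq_HB}) and the stochastic Fubini theorem,
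\[
\int gu\,ds=\int\langle d_y,\chi\,g(\cdot+y)\rangle\,dy=\int\!\!\int\chi(s-y)^2g(s)\,dZ(s)\,dy=\int g\,dZ.
\]

For Property~2, note that $|u(0)|\le\zeta Q$, where $Q=\int|\chi(-y)|\,\|d_y\|_2\,dy$. We have $\E Q\le K_\eta:=\|\chi\|_1\sqrt{2+4\eta}$. Adding $\phi\,ds$ to $dZ$, with $\phi\in L^2$, changes $Q$ by at most
\[
\int|\chi(-y)|\,\|\chi\,\phi(\cdot+y)\|_2\,dy\le\|\chi\|_2^2\,\|\phi\|_2=\|\phi\|_2.
\]
For a functional with this Lipschitz property, the Gaussian concentration inequality \cite[Ch.~4]{bog} states that $\Prob[Q>\E Q+t]\le e^{-t^2/2}$. This proves Property~2.
\end{IEEEproof}

\end{document}
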